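# A sharp lower bound on the number of flux measurements in parameter identification for planar heterogeneous materials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of $q$ constant permeabilities in a simply connected polygonal sample with known material interfaces. An experiment prescribes constant pressures on at most $M$ boundary segments, and total fluxes through these segments are read. The experiments may be adapted to the geometry but are fixed before any data are taken. Counting equations shows that $q$ scalar readings are necessary. For every $q\ge3$ and $M\ge2$ we construct a sample, made of $q-1$ disjoint polygonal inclusions in a matrix, for which no choice of $2q-1$ readings determines the permeabilities. Conversely, $2q$ readings from two-segment experiments suffice for every polygonal partition. If $q\le N<2q$ readings are taken on the constructed sample, the unidentifiable parameters form a set of Hausdorff dimension at least $2q-N$. This bound is optimal as well.

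*Keywords:* identification of conductivity coefficients, number of measurements, non-uniqueness, homogenization

*2020 MSC:* 35R30, 35B27, 35J25, 49N45

## 1. Introduction

The permeabilities of the components of a geocomposite can be sought from flow tests on a sample whose inner geometry is known, for instance from tomography. Water is kept at constant pressures on several boundary segments, the rest of the boundary is sealed, and the discharge through each segment is recorded. One test gives only a few numbers, so it has to be repeated with other positions of the segments. One would like to know how many numbers must be collected.

Haslinger, Blaheta and Mäkinen [11] formulated this identification as an optimal control problem. They proved that minimizers exist and that finite element approximations converge along subsequences. In [11, Section 6] they also counted the necessary data. An experiment with $m$ segments gives $m-1$ independent fluxes, and $q$ unknowns call for at least $q$ of them. Nine materials thus need at least nine two-segment experiments. We ask how close a uniqueness theorem can come to this count when the segments are placed in the best way for the given sample.

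Sufficient numbers of measurements have been studied extensively for the Calderón problem. Finitely many measurements determine a coefficient in various finite-dimensional classes [2, 9]. Sontag [16] proved that $2q+1$ generic experiments are enough for analytic systems with $q$ parameters. Alberti, Poletti, Sanna and Santacesaria [1] obtained the same count for analytic inverse problems, including the Calderón problem. Twice the number of unknowns appears in [7, Proposition 8.2] for anisotropic conductivities. These results concern generic measurements. They leave open whether a careful design removes the factor two.

The closest negative results known to us fix the measurements first and choose the medium afterwards. Perturbations invisible to given point electrodes are constructed in [4]. According to [8, Theorem 5.3], for any $q\ge4$ prescribed Fourier modes there is a disc with $q$ concentric layers whose conductivities are not determined by these modes. We do not know of an earlier lower bound exceeding $q$ that holds for one geometry and all placements of the segments.

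We prove that the factor two cannot be removed. Let $q\ge3$, and fix a bound $M$ on the number of segments in one experiment. There is a planar sample with $q-1$ polygonal inclusions on which *every* collection of $2q-1$ flux readings fails. The positions and lengths of the segments and the constant pressures are arbitrary. If all independent fluxes of each experiment are counted, as in [11], no bound $M$ is needed. The argument of [16], adapted to our measurements, shows that $2q$ readings are always enough. Throughout, the data are exact and the experiments are chosen in advance.

Two difficulties arise. First, the response of a sample is far from an arbitrary function of the permeabilities, since the energy is monotone and concave in them. We show that a small term of the response can nevertheless be prescribed almost freely by shaping the inclusions. This allows us to make two parts of the parameter set cross in the space of data. Second, the experiments do not form a compact family. Segments may shrink or collide, and different readings may become almost dependent. We embed all readings in analytic families that include these limits, and deduce that finitely many crossings defeat all designs.

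Section 2 fixes the notation. Section 3 gives the analytic description of the readings, and Section 4 constructs inclusions with a prescribed response. The lower bound is proved in Section 5 and its optimality in Section 6. The exceptional cases $q=1,2$ are treated in Appendix A.

## 2. Formulation of the problem

Let $\Omega\subset\mathbb R^2$ be the interior of a simple polygon, for example the unit square. A *polygonal partition* consists of non-empty disjoint sets $\Omega_1,\dots,\Omega_q\subset\Omega$ whose closures cover $\overline\Omega$, each being the interior of a finite union of closed triangles. A vector $k\in\mathbb R^q_+=(0,\infty)^q$ is identified with the function equal to $k_i$ on $\Omega_i$.

An *experiment* is given by $m\ge2$ boundary arcs $\Gamma_1,\dots,\Gamma_m$, called segments, and by a vector $p\in\mathbb R^m$. The segments have positive lengths and disjoint closures. Put
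$$V=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_1\cup\dots\cup\Gamma_m\}.$$
The pressure $u=u(k)\in H^1(\Omega)$ is determined by
$$u=p_i\ \text{ on }\Gamma_i,\quad i=1,\dots,m,\qquad \int_\Omega k\nabla u\cdot\nabla v\,dx=0\quad\forall v\in V. \tag{2.1}$$
As in [11], the flux through $\Gamma_i$ is expressed by Green's formula:
$$c_i(k)=\int_\Omega k\nabla u(k)\cdot\nabla\varphi_i\,dx,$$
where $\varphi_i\in H^1(\Omega)$ equals $1$ on $\Gamma_i$ and $0$ on the other segments. The fluxes sum to zero.

A *reading* is a linear combination
$$\varrho(k)=\sum_{i=1}^m p_i'c_i(k),\qquad p'\in\mathbb R^m,$$
of the fluxes of one experiment. A single flux is a special case. A *design of size $N$ and order $M$* is a vector $\boldsymbol\varrho=(\varrho_1,\dots,\varrho_N)$ of readings, each taken from an experiment with at most $M$ segments. Different readings may come from the same experiment or from different ones.

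Let
$$\mathcal U_{ad}=\prod_{i=1}^q[k_i^{\min},k_i^{\max}],\qquad 0<k_i^{\min}<k_i^{\max}.$$
For exact data generated by $k^{\rm ref}\in\mathcal U_{ad}$, the identification problem is
$$\text{minimize }\ J(k)=\tfrac12\sum_{j=1}^N\big(\varrho_j(k)-\varrho_j(k^{\rm ref})\big)^2\ \text{ over }k\in\mathcal U_{ad}. \tag{$\mathbb P$}$$
We call the design *identifying* if $(\mathbb P)$ has a unique solution for every $k^{\rm ref}\in\mathcal U_{ad}$, that is, if $\boldsymbol\varrho$ is injective on $\mathcal U_{ad}$. By invariance of domain, this requires $N\ge q$.

Readings are homogeneous of degree one in $k$. We shall therefore use the variables
$$s=s(k)=(s_2,\dots,s_q),\qquad s_i=\log(k_i/k_1).$$
Finite-dimensional parameter spaces carry the maximum norm.

## 3. An equivalent expression of the readings

Fix a conformal map $\Psi$ of $\Omega$ onto the unit disc $\mathbb D$. It extends to a homeomorphism of the closures, maps segments onto arcs, and preserves the integrals in Section 2. We may thus compute readings in $\mathbb D$.

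Write $B_\rho=\{|z|<\rho\}$ and $B=B_{1/2}$. Let $\mathcal M$ be the set of uniformly positive $\sigma\in L^\infty(\mathbb D)$ that equal $1$ outside $B_{1/8}$. Readings $\varrho(\sigma)$ are defined for these coefficients as before.

Let $\mathcal H$ be the Hilbert space of real harmonic functions in $H^1(B)$ modulo constants, with $\langle f,f'\rangle=\int_B\nabla f\cdot\nabla f'$. Let $Y$ be the space of compact symmetric operators on $\mathcal H$, with the operator norm. For $\sigma\in\mathcal M$ and $f\in\mathcal H$, let $u_f$ solve $\operatorname{div}(\sigma\nabla u_f)=0$ in $B$ with $u_f=f$ on $\partial B$. The *response* $D(\sigma)$ is defined by
$$\langle(I+D(\sigma))f,f'\rangle=\int_B\sigma\nabla u_f\cdot\nabla u_{f'}\,dx .$$
The following properties are standard. For (iii), compare [5].

**Lemma 3.1.** *Let $\sigma,\sigma',\sigma_n\in\mathcal M$.*

*(i) $D(\sigma)\in Y$ and $\|D(\sigma)\|\le2/15$.*

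*(ii) The map $D:\mathcal M\to Y$ is real analytic with respect to the norm of $L^\infty(B_{1/8})$, and $\langle D'(\sigma)[\eta]f,f\rangle=\int\eta|\nabla u_f|^2$. Moreover,*
$$\|D(\sigma)-D(\sigma')\|\le2(e^\tau-1),\qquad\tau=\|\log(\sigma/\sigma')\|_\infty. \tag{3.1}$$

*(iii) If $\langle D(\sigma_n)f,f\rangle\to\langle D(\sigma)f,f\rangle$ for all $f\in\mathcal H$, then $D(\sigma_n)\to D(\sigma)$ in norm.*

*Proof.* By the Dirichlet principle, the energy lies between those obtained by making $B_{1/8}$ impermeable and infinitely permeable. These two changes multiply the energy of the $n$-th Fourier mode by $(1-16^{-n})/(1+16^{-n})$ and by its reciprocal, respectively. Hence $|\langle D(\sigma)f,f\rangle|\le\langle Ef,f\rangle$, where $E$ multiplies the $n$-th mode by $2/(16^n-1)$. It follows that
$$|\langle D(\sigma)f,f'\rangle|\le\|E^{1/2}f\|\,\|E^{1/2}f'\|.$$
Thus $\|D(\sigma)\|\le 2/15$, and the finite Fourier sections of $D(\sigma)$ converge to it in norm, uniformly in $\sigma$. This proves (i) and (iii).

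Analyticity follows from the analyticity of operator inversion, and the derivative from the stationarity of the energy at $u_f$. Finally,
$$e^{-\tau}(I+D(\sigma))\le I+D(\sigma')\le e^\tau(I+D(\sigma)),$$
which gives (3.1). □

The next lemma places all readings with $m$ segments in one analytic family with a compact parameter set. The square root in its proof is the classical Keldysh–Sedov device for mixed boundary problems, see [14].

**Lemma 3.2.** *For each $m\ge2$ there are an integer $n$, a compact set $\mathcal A_m\subset\mathbb R^n$ and real analytic maps*
$$b:\mathbb R^n\to\mathbb R,\qquad h,h':\mathbb R^n\to\mathcal H,\qquad G:\mathbb R^n\to\mathcal L(\mathcal H),$$
*with $\|G(a)\|\le1$ on $\mathcal A_m$, which have the following property. Put*
$$F(a,D)=b(a)+\big\langle D(I+G(a)D)^{-1}h(a),h'(a)\big\rangle. \tag{3.2}$$
*For every reading $\varrho$ from an experiment with $m$ segments there are $a\in\mathcal A_m$ and $C_\varrho>0$ such that $\varrho(\sigma)=C_\varrho F(a,D(\sigma))$ for all $\sigma\in\mathcal M$.*

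*Proof. Step 1: the formula.* For $v\in H^1(\mathbb D)$ let $\pi v\in\mathcal H$ be the harmonic extension of $v|_{\partial B}$. Equip $V$ with the Dirichlet inner product, and let $\pi^*:\mathcal H\to V$ be the adjoint of $\pi|_V$. Then $G=\pi\pi^*$ is symmetric and $\|G\|\le1$.

Let $u^0_p,u^0_{p'}$ solve (2.1) with coefficient $1$ and pressures $p,p'$. After scaling $p$ and $p'$, which accounts for $C_\varrho$, their Dirichlet integrals are at most $1$. Put
$$h=\pi u^0_p,\qquad h'=\pi u^0_{p'},\qquad b=\int_{\mathbb D}\nabla u^0_p\cdot\nabla u^0_{p'}.$$
Let $u$ be the solution for $\sigma$ and $p$. Let $\hat u\in H^1(\mathbb D)$ equal $u$ outside $B$ and be harmonic in $B$. With $D=D(\sigma)$,
$$\int_{\mathbb D}\sigma\nabla u\cdot\nabla v=\int_{\mathbb D}\nabla\hat u\cdot\nabla v+\langle D\pi u,\pi v\rangle\qquad\forall v\in H^1(\mathbb D).$$
Taking $v\in V$ gives $\hat u=u^0_p-\pi^*D\pi u$, so that $(I+GD)\pi u=h$. Taking $v=u^0_{p'}$, which is orthogonal to $V$, gives
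$$\varrho(\sigma)=b+\langle D(I+GD)^{-1}h,h'\rangle.$$

*Step 2: reflection.* Let $e^{i\theta_1},\dots,e^{i\theta_{2m}}$ be the end points of the segments, with $\theta_j\in[0,2\pi]$. Write $\partial=\partial/\partial z$ and
$$W(z)=\prod_{j=1}^{2m}(1-e^{-i\theta_j}z)^{1/2},\qquad W(0)=1.$$
Let $v\in H^1(\mathbb D)$ be real, harmonic in $1/2<|z|<1$ and constant on each segment, with zero normal derivative on the rest of the circle. On the circle, $z\partial v$ is real on the segments and imaginary between them. The function $z^m\overline W/W$ is constant between consecutive end points and changes sign at each of them. Therefore $Q=W\partial v$ satisfies
$$Q=\lambda z^{m-2}\overline Q$$
on the circle away from the end points, where $|\lambda|=1$ and $\lambda$ depends only on the segments.

By reflection, $Q$ extends to $1/2<|z|<2$ with at most isolated singularities at the end points. These are removable, because $Q$ is square integrable near them. Denote by the subscripts $-$ and $+$ the parts of a Laurent series with negative and non-negative powers. Comparing coefficients, we get
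$$Q(z)=Q_-(z)+P(z)+\lambda z^{m-2}\,\overline{Q_-(1/\bar z)}, \tag{3.3}$$
where $P$ is a polynomial of degree at most $m-2$.

Let $Z_\theta$ be the space of all $f\in\mathcal H$ for which $W\partial f$ is such a polynomial. It has real dimension $2m-2$ for *every* $\theta\in\mathbb R^{2m}$, even if some $\theta_j$ coincide. The Gram–Schmidt process gives an orthonormal basis of $Z_\theta$ that is real analytic in $\theta$. The orthogonal projection $\Pi$ onto $Z_\theta$ is then real analytic too. For $v=u^0_p$ and $v=u^0_{p'}$ we have $Q_-=0$, so $h,h'\in Z_\theta$.

*Step 3: the operator $G$.* Let $f\in\mathcal H$ and $v=\pi^*f$. Put $w=f/2$ in $B$ and $w(z)=f(1/(4\bar z))/2$ outside $B$. For $\varphi\in C_0^\infty(\mathbb D)$, both $\int\nabla v\cdot\nabla\varphi$ and $\int\nabla w\cdot\nabla\varphi$ equal $\int_B\nabla f\cdot\nabla\varphi$. Hence $v-w$ is harmonic in $\mathbb D$, and $Q_-=(W\partial w)_-$.

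Define $G_0f\in\mathcal H$ by
$$\partial(G_0f)=\tfrac12\partial f+\frac1W\Big(\lambda z^{m-2}\,\overline{(W\partial w)_-(1/\bar z)}-(W\partial w)_+(z)\Big),$$
where the Laurent series are those in $1/2<|z|<1$. By (3.3), $Gf-G_0f\in Z_\theta$. The two Laurent parts are Cauchy integrals over $|z|=3/4$, where $|\partial w|\le C\|f\|$. Also, $W^{\pm1}$ are real analytic functions of $\theta\in\mathbb R^{2m}$ with values in $C(\overline B_{3/4})$. Thus $G_0\in\mathcal L(\mathcal H)$ is real analytic in $(\theta,\arg\lambda)\in\mathbb R^{2m+1}$.

Since $(I-\Pi)G=(I-\Pi)G_0$ and $G$ is symmetric,
$$G=(I-\Pi)G_0+\Pi G_0^*(I-\Pi)+\Pi G\Pi. \tag{3.4}$$
Let $a$ consist of $\theta$, $\arg\lambda\in[0,2\pi]$, $b$, and the coordinates of $h$, $h'$ and $\Pi G\Pi$ in the orthonormal basis of $Z_\theta$. Then $b,h,h'$ and the right-hand side of (3.4) are real analytic functions of $a$ on the whole space. The vectors $a$ that come from readings form a bounded set. We take its closure for $\mathcal A_m$. The bound $\|G(a)\|\le1$ extends to it by continuity. □

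## 4. Inclusions with a prescribed response

We use the following facts on $H$-convergence [3, Chapter 1], [12, Chapters 1 and 5].

- On a bounded open set, the symmetric matrix fields lying between two fixed positive multiples of the identity form a compact metrizable space.
- $H$-convergence passes to open subsets. It follows from convergence in measure, and it implies convergence of the energies of Dirichlet problems with fixed data.
- Fine layers of two constant diagonal matrices, normal to a coordinate axis, converge to a diagonal matrix. Its normal entry is the weighted harmonic mean and its tangential entry is the weighted arithmetic mean.
- Fine checkerboards of two scalars converge to their geometric mean (the Keller–Dykhne formula).

Let $O$ be bounded and open. A family of matrix fields on $O$, indexed by the rational vectors $k\in\mathbb R^q_+$, is called *attainable* if it is the $H$-limit of $\sum_ik_i\chi_i^nI$ for every such $k$. Here $(\chi_1^n,\dots,\chi_q^n)$ are the characteristic functions of measurable partitions of $O$ that do not depend on $k$.

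A countable product of metrizable spaces is metrizable, so limits of attainable families are attainable. Next, suppose that finitely many disjoint open sets cover $O$ up to a null set. By compactness and locality, a family that is attainable on each of them is attainable on $O$. In particular, attainable constant families may themselves be laminated or arranged in checkerboards.

Let $\mathcal G$ be the set of continuous functions $\ell:\mathbb R^{q-1}\to\mathbb R$ such that the constant family $k_1e^{\ell(s)}I$ is attainable on every $O$. It contains $0,s_2,\dots,s_q$ and is closed under locally uniform limits. The checkerboard formula makes it midpoint convex, so $\mathcal G$ is convex. In particular, it contains $\alpha\cdot s$ for $\alpha$ in the simplex
$$\Delta=\Big\{\alpha\in\mathbb R^{q-1}\ \Big|\ \alpha_i\ge0,\ \sum_i\alpha_i\le1\Big\}.$$

Let $\ell\in\mathcal G$ and $0<\vartheta<1$. Laminate $k_1e^\ell$, in the proportion $(1+\vartheta)/2$, with $k_1$. Then laminate the result, in the proportion $2\vartheta/(1+\vartheta)$, with $k_1$ in the perpendicular direction. This is the classical laminate attaining the Hashin–Shtrikman value [13]. Both its diagonal entries equal
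$$k_1\,\frac{1+\vartheta\tanh(\ell/2)}{1-\vartheta\tanh(\ell/2)} .$$
Hence $\mathcal G$ contains the functions
$$2\operatorname{artanh}\big(\vartheta\tanh(\alpha\cdot s/2)\big),\qquad0<\vartheta<1,\ \alpha\in\Delta. \tag{4.1}$$

Put $\ell_0=0$. Let $\ell_1,\ell_2,\dots$ list the coordinates $s_2,\dots,s_q$ and the functions (4.1) with rational $\vartheta$ and $\alpha$. Each $\ell_n$ is odd, $1$-Lipschitz and non-decreasing in every variable. For weights $\lambda_n>0$ with $\sum_{n\ge0}\lambda_n=1$ define
$$\gamma(s)=\sum_{n\ge0}\lambda_n\ell_n(s). \tag{4.2}$$
The weights will be chosen in Section 5.

**Lemma 4.1.** *Let $\mathcal B$ be the linear span of the $\ell_n$. If $\beta\in\mathcal B$, then $\gamma+\varepsilon\beta\in\mathcal G$ for all sufficiently small $|\varepsilon|$. If $K\subset\mathbb R^{q-1}$ is compact and $K\cap(-K)=\emptyset$, then $\mathcal B$ is dense in $C(K)$.*

*Proof.* Adding $\varepsilon\beta$ changes finitely many weights in (4.2), and their sum can be restored by changing $\lambda_0$. For small $|\varepsilon|$ all weights remain positive. The resulting series is a locally uniform limit of convex combinations of the $\ell_n$, so it belongs to $\mathcal G$.

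For density we use an argument familiar from ridge approximation [15]. Suppose that a signed measure $\mu$ on $K$ annihilates $\mathcal B$. Dividing (4.1) by $2\vartheta$ and letting $\vartheta\to0$, we see that $\mu$ annihilates $\tanh(\alpha\cdot s/2)$ for all $\alpha\in\Delta$. Replace $\alpha$ by $\tau\alpha$ and expand in small $\tau>0$. All odd Taylor coefficients of $\tanh$ are non-zero, so $\int(\alpha\cdot s)^nd\mu=0$ for odd $n$. Since $\Delta$ has interior points, $\mu$ annihilates all odd polynomials. These are dense in $C(K)$, because every function in $C(K)$ has a continuous odd extension to $K\cup(-K)$. Thus $\mu=0$. □

Let $A=\{1/32<|z|<1/16\}$. For $g\in\mathbb R$ let $\sigma_g$ equal $e^g$ in $A$ and $1$ elsewhere, and put $D_0(g)=D(\sigma_g)$. Let $\mathcal S$ be the span of the characteristic functions of axis-parallel squares contained in $A$. Define
$$T_g:\mathcal S\to Y,\qquad T_g\eta=e^gD'(\sigma_g)[\eta].$$

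**Lemma 4.2.** *If $g\neq0$, the range of $T_g$ is dense in $Y$.*

*Proof.* Extend the map $f\mapsto u_f$ for $\sigma_g$ complex linearly. We first show that
$$\partial u_f=0\ \text{ in }A\quad\Longrightarrow\quad f=0. \tag{4.3}$$
In polar coordinates $(\rho,\phi)$, write $u_f=\sum_n d_n\rho^{|n|}e^{in\phi}$ in $B_{1/32}$. By the transmission conditions, the mode $n\ne0$ continues into $A$ as
$$d_n\Big(\frac{1+e^{-g}}2\rho^{|n|}+\frac{1-e^{-g}}2\,32^{-2|n|}\rho^{-|n|}\Big)e^{in\phi}.$$
Exactly one of the two terms is holomorphic, and neither coefficient in the bracket vanishes. Hence $\partial u_f=0$ forces $d_n=0$ for all $n\neq0$. Then $u_f$ is constant in $B_{1/16}$, and by the transmission conditions also in $B$. This proves (4.3).

Every continuous linear functional on $Y$ has the form $D\mapsto\sum_n\kappa_n\langle Df_n,f_n\rangle$, with orthonormal $f_n\in\mathcal H$ and $\sum|\kappa_n|<\infty$. Suppose that it annihilates the range of $T_g$. By Lemma 3.1(ii), $\sum_n\kappa_n|\partial u_{f_n}|^2=0$ in $A$. The series
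$$\sum_n\kappa_n\,\partial u_{f_n}(z)\,\overline{\partial u_{f_n}(z')}$$
converges locally uniformly in $A\times A$. Its sum is holomorphic in $z$, antiholomorphic in $z'$ and zero on the diagonal, so it vanishes identically. For fixed $z'$, (4.3) gives $\sum_n\kappa_n\overline{\partial u_{f_n}(z')}f_n=0$. Thus $\kappa_n\partial u_{f_n}=0$ in $A$ for every $n$. A second use of (4.3) gives $\kappa_n=0$. □

A *configuration* is a polygonal partition in which $\Omega_2,\dots,\Omega_q$ are interiors of simple polygons with disjoint closures contained in $\Psi^{-1}(B_{1/8})$. For a configuration, $(k/k_1)\circ\Psi^{-1}$ belongs to $\mathcal M$ and depends only on $s$. We denote its response by $D[s]$.

**Theorem 4.1.** *Let $\gamma$ be given by (4.2), and let $K$ be a compact subset of $\{\gamma>0\}$ or of $\{\gamma<0\}$. For every continuous $\Phi:K\to Y$ and every $\delta>0$ there are $\varepsilon\in(0,1]$ and a configuration such that*
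$$\max_{s\in K}\big\|D[s]-D_0(\gamma(s))-\varepsilon\Phi(s)\big\|<\varepsilon\delta. \tag{4.4}$$

*Proof.* Lemma 4.2 and a partition of unity on $K$ give finitely many $\eta_l\in\mathcal S$ and $\beta_l\in C(K)$ with
$$\max_{s\in K}\Big\|\sum_l\beta_l(s)T_{\gamma(s)}\eta_l-\Phi(s)\Big\|<\delta/2 .$$
Since $\gamma$ is odd, $K\cap(-K)=\emptyset$. By Lemma 4.1 we may therefore take $\beta_l\in\mathcal B$. Put
$$\sigma^\varepsilon_s=\exp\Big(\gamma(s)+\varepsilon\sum_l\beta_l(s)\eta_l\Big)\ \text{ in }A,\qquad\sigma_s^\varepsilon=1\ \text{ elsewhere}.$$
By Taylor's formula, (4.4) holds with $D(\sigma^\varepsilon_s)$ in place of $D[s]$ for all small $\varepsilon>0$.

Up to a null set, $A$ splits into finitely many open sets on which all $\eta_l$ are constant. On each of them the exponent belongs to $\mathcal G$ for small $\varepsilon$, by Lemma 4.1. Fix such an $\varepsilon$. The family $k_1\sigma^\varepsilon_sI$ is then attainable on $A$.

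Take a sequence of partitions of $A$ that attains it, and fill the rest of the disc with material $1$. By Lemma 3.1(iii), the responses converge in norm to $D(\sigma^\varepsilon_s)$ for a dense set of $s\in\mathbb R^{q-1}$. By (3.1) they are equicontinuous in $s$, so the convergence is uniform on $K$. Hence (4.4) holds for a measurable partition. The same argument shows that (4.4) survives all changes of this partition on subsets of $B_{1/8}$ of sufficiently small area.

Pull the partition back to $\Omega$, and put $O=\Psi^{-1}(B_{1/8})$. Approximate materials $2,\dots,q$ in measure by non-empty finite unions of closed squares in $O$, all squares being pairwise disjoint. The complement in $O$ of finitely many disjoint closed simple polygons is connected. Thus two polygons of the same material can be joined by a polygonal corridor of arbitrarily small area that avoids all the others. This produces disjoint simple polygons again, and their number drops by one. After finitely many steps we obtain a configuration satisfying (4.4). □

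## 5. The lower bound

We start with a Banach space version of the Bautin ideal argument, compare [6].

**Lemma 5.1.** *Let $\omega$ be a real analytic map from a neighbourhood of a compact set $\mathcal A\subset\mathbb R^n$ into a real Banach space $\mathcal Z$. Suppose that $\mathcal T\subset\mathcal Z^*$ separates the points of $\mathcal Z$. Then there are $\tau_1,\dots,\tau_j\in\mathcal T$ and $C$ such that*
$$\|\omega(a)\|\le C\max_i|\tau_i(\omega(a))|\qquad\forall a\in\mathcal A .$$

*Proof.* By compactness it suffices to work near one point $a_0$. The ring of real analytic germs at $a_0$ is local and Noetherian. Let $\mathfrak m$ be its maximal ideal, and let $\mathcal I$ be the ideal generated by all $\tau\circ\omega$, $\tau\in\mathcal T$. Finitely many of these germs, $\tau_1\circ\omega,\dots,\tau_j\circ\omega$, generate $\mathcal I$.

Let $\psi\in\mathcal Z^*$ and $l\in\mathbb N$. The Taylor coefficients of $\omega$ of order less than $l$ span a finite-dimensional space. On this space $\psi$ agrees with a linear combination of elements of $\mathcal T$. Thus $\psi\circ\omega\in\mathcal I+\mathfrak m^l$ for all $l$, and Krull's intersection theorem gives $\psi\circ\omega\in\mathcal I$.

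Consequently $\mathcal Z^*$ is the union, over large $l$, of the closed, convex, symmetric sets
$$\big\{\psi\ \big|\ |\psi(\omega(a))|\le l\max_i|\tau_i(\omega(a))|\ \text{ whenever }|a-a_0|<1/l\big\}.$$
By Baire's theorem, one of them contains a ball centred at zero. Taking the supremum over this ball proves the estimate near $a_0$. □

Fix $M\ge2$ and $g_0\in\mathbb R$. Let $X=\mathbb R\times\mathbb R\times Y$ carry the maximum norm, and let $X_\rho$ be the open ball of radius $\rho$ about $(0,g_0,0)$. Fix any $R\in(0,1/32]$ such that $D_0$ extends holomorphically to $|g-g_0|<4R$ with norm at most $1/4$. By Lemma 3.1, all small $R$ have this property. For $a\in\mathcal A_m$, $2\le m\le M$, and $\varepsilon\in[0,1]$ put
$$F_{a,\varepsilon}(x)=e^tF\big(a,D_0(g)+\varepsilon y\big),\qquad x=(t,g,y)\in X_{4R}. \tag{5.1}$$

The next lemma replaces equality of the data by a system that is uniformly close to a non-degenerate linear one. Its constants remain bounded when the readings become dependent and when $\varepsilon\to0$.

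**Lemma 5.2.** *There are $C_1,\delta_1>0$, finitely many points $x_\nu=(t_\nu,g_\nu,y_\nu)\in X_R$, $\nu=1,\dots,\nu_0$, and vectors*
$$v_{\nu,1}=(1,0,0),\qquad v_{\nu,i}=(0,1,y_{\nu,i})\in X,\quad i=2,\dots,2q-1,$$
*with the following property. Let $N\le2q-1$, and let $F_j=F_{a_j,\varepsilon}$, $j=1,\dots,N$, be any functions of the form (5.1). Then there are $r\in\{0,\dots,N\}$, an index $\nu$, a linear map $L_0:X\to\mathbb R^r$ and a continuous map $\Theta(x,x')\in\mathbb R^r$, defined for $x,x'$ within distance $\delta_1$ of $x_\nu$, such that:*

*(i) $\|L_0\|\le C_1$, and $L_0v_{\nu,1},\dots,L_0v_{\nu,r}$ is the standard basis of $\mathbb R^r$;*

*(ii) $|\Theta(x,x')-L_0(x-x')|\le C_1\max(\|x-x_\nu\|,\|x'-x_\nu\|)^2$;*

*(iii) $\Theta(x,x')=0$ implies $F_j(x)=F_j(x')$ for all $j=1,\dots,N$.*

*Proof. Step 1: choice of the points and vectors.* Let $\iota$ denote contraction of a differential form with $v_1=(1,0,0)$. For $1\le r\le2q-1$ let $\mathcal Z_r$ consist of the bounded holomorphic $r$-forms $\omega$ on the complex ball of radius $3R$ about $(0,g_0,0)$ that are real on real arguments and satisfy $d(\iota\omega)=r\omega$. With the supremum norm, $\mathcal Z_r$ is a real Banach space.

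Consider the functionals
$$\omega\mapsto\omega(x)(v_1,v_2,\dots,v_r),\qquad x\in X_R,\quad v_2,\dots,v_r\in\{0\}\times\{1\}\times Y. \tag{5.2}$$
They separate the points of $\mathcal Z_r$. Indeed, $v_1$ and the vectors $(0,1,y)$ span $X$. If all functionals (5.2) vanish on $\omega$, then $\iota\omega=0$ on $X_R$. By the identity theorem $\iota\omega=0$ everywhere, and so $r\omega=d(\iota\omega)=0$.

Every point of $\mathcal A_m\times[0,1]$ has a complex neighbourhood on which $\|G(a)\|\le3/2$ and $|\varepsilon|<2$. On the complex ball of radius $4R$ we then have $\|D_0(g)+\varepsilon y\|\le1/2$. By (3.2), $F_{a,\varepsilon}(x)$ is bounded and jointly holomorphic there, once the neighbourhood is small enough. Also $\partial_tF_{a,\varepsilon}=F_{a,\varepsilon}$. Together with the Cauchy estimates, this shows that
$$\omega=dF_{a_1,\varepsilon}\wedge\dots\wedge dF_{a_r,\varepsilon} \tag{5.3}$$
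belongs to $\mathcal Z_r$ and is a real analytic $\mathcal Z_r$-valued function of $(a_1,\dots,a_r,\varepsilon)$.

Apply Lemma 5.1 on $\mathcal A_{m_1}\times\dots\times\mathcal A_{m_r}\times[0,1]$, for each of the finitely many choices of $r$ and $m_1,\dots,m_r\le M$. Collect the resulting functionals (5.2), and extend each list of vectors to length $2q-1$ by copies of $(0,1,0)$. We obtain points $x_\nu$, vectors $v_{\nu,i}$ and a constant $C$ such that every form (5.3) satisfies
$$\|\omega\|\le C\max_\nu|\omega(x_\nu)(v_{\nu,1},\dots,v_{\nu,r})|. \tag{5.4}$$

*Step 2: normalization.* Let $F_1,\dots,F_N$ be given. If all are constant, take $r=0$. Otherwise choose a maximal subfamily whose differentials have a wedge product $\omega\not\equiv0$, and number it $F_1,\dots,F_r$. Then $\omega\wedge dF_j\equiv0$ for every $j$. Hence, wherever $\omega\neq0$, each $dF_j$ is a linear combination of $dF_1,\dots,dF_r$.

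Let $\nu$ attain the maximum in (5.4), and write $v_i=v_{\nu,i}$. Multiply $\omega$ by a constant so that $\omega(x_\nu)(v_1,\dots,v_r)=1$. Then $\|\omega\|\le C$. All constants below are therefore independent of the $a_j$ and of $\varepsilon$.

By the Cauchy estimates, $\omega$ is uniformly Lipschitz on $X_{2R}$. Thus $\omega(x)(v_1,\dots,v_r)\ge1/2$ on a ball of fixed radius about $x_\nu$. On this ball define $L(x):X\to\mathbb R^r$ by
$$(L(x)w)_i=\frac{\omega(x)(v_1,\dots,v_{i-1},w,v_{i+1},\dots,v_r)}{\omega(x)(v_1,\dots,v_r)} .$$
The map $L$ is uniformly bounded and uniformly Lipschitz, and $L(x)$ sends $v_1,\dots,v_r$ to the standard basis. By Cramer's rule, $L(x)w=0$ implies $dF_j(x)w=0$ for $j\le r$, and hence for all $j$. Put $L_0=L(x_\nu)$. This gives (i).

*Step 3: the map $\Theta$.* For $x,x'$ close to $x_\nu$ solve the initial value problem
$$\dot\xi(\tau)=L(P(\tau))(x-x'),\quad\xi(0)=0,\qquad P(\tau)=x+\tau(x'-x)+\sum_{i=1}^r\xi_i(\tau)v_i .$$
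Suppose that $x,x'$ are within distance $\delta\le\delta_1$ of $x_\nu$, where $\delta_1$ is small and fixed. Then the solution exists on $[0,1]$ and depends continuously on $(x,x')$, and $P(\tau)$ stays within distance $O(\delta)$ of $x_\nu$. Put $\Theta(x,x')=\xi(1)$. The Lipschitz bound for $L$ gives (ii).

Since $L(P)\dot P=0$, every $F_j$ is constant along $P$. If $\Theta(x,x')=0$, this path joins $x$ to $x'$. This proves (iii). □

We can now construct the sample.

**Theorem 5.1.** *Let $q\ge3$ and $M\ge2$. Let $k^+,k^-\in\mathbb R^q_+$ satisfy $k_1^+=k_1^-$, and suppose that $k^+-k^-$ has both a positive and a negative entry. Let $U^\pm$ be disjoint open neighbourhoods of $k^\pm$ in $\mathbb R^q_+$.*

*There are $q-1$ simple polygonal inclusions $\Omega_2,\dots,\Omega_q$ with disjoint closures in $\Omega$, surrounded by material $1$, such that for every design $\boldsymbol\varrho$ of order $M$ and size $N\le2q-1$ the set*
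$$\{k\in U^+\mid\boldsymbol\varrho(k)=\boldsymbol\varrho(k')\text{ for some }k'\in U^-\} \tag{5.5}$$
*is non-empty and has Hausdorff dimension at least $\min(q,2q-N)$. If $N\le q$, it has interior points.*

*Proof. Step 1: coordinates.* Put $s^\pm=s(k^\pm)$. The vector $s^+-s^-$ has entries of both signs. Start with any weights in (4.2). By increasing the weight of a suitable coordinate function and normalizing, we can achieve
$$\gamma(s^+)=\gamma(s^-)=:g_0.$$
The function $\gamma$ is Lipschitz and increases in $s_2$ at a rate bounded below by a positive constant. If $g_0=0$, we slightly increase $k_2^+$ and $k_2^-$, staying in $U^\pm$, so that the two values of $\gamma$ become equal and positive. We may thus assume $g_0\neq0$.

Put $t=\log(k_1/k_1^+)$ and $\hat s=(s_3,\dots,s_q)$. The map $\kappa(k)=(t,\gamma(s),\hat s)$ is a locally Lipschitz homeomorphism of $\mathbb R^q_+$ onto $\mathbb R^q$. Choose $R$ as before Lemma 5.2, and so small that $2R<|g_0|$ and the closed cubes of half-side $2R$ about $\kappa(k^\pm)$ lie in $\kappa(U^\pm)$. Let $K$ be the set of vectors $s$ corresponding to points of these two cubes. It is compact, and $\gamma$ has a fixed strict sign on it.

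*Step 2: the sample.* Take the points and vectors of Lemma 5.2. Since $q\ge3$, we can choose pairwise distinct points $\hat s^\pm_\nu\in\mathbb R^{q-2}$ with $|\hat s_\nu^\pm-\hat s^\pm|<R$. For small $\delta\in(0,1)$ and $\xi\in[-\delta,\delta]^q$ define
$$k_\nu^\pm(\xi)=\kappa^{-1}\big(t_\nu+\xi_1,\ g_\nu+\xi_2+\dots+\xi_q,\ \hat s_\nu^\pm+(\xi_3,\dots,\xi_q)\big)\in U^\pm .$$
The corresponding vectors $s$ fill $2\nu_0$ disjoint compact subsets of $K$. Each of these is parametrized homeomorphically by $(\xi_2,\dots,\xi_q)$. On them put
$$\Phi\big(s(k_\nu^-(\xi))\big)=y_\nu+\sum_{i=2}^q\xi_i\,y_{\nu,i},\qquad\Phi\big(s(k_\nu^+(\xi))\big)=y_\nu+\sum_{i=2}^q\xi_i\,y_{\nu,q-1+i}.$$
These values lie in a finite-dimensional subspace of $Y$, so $\Phi$ extends continuously to $K$ by Tietze's theorem.

Theorem 4.1 gives $\varepsilon\in(0,1]$ and a configuration with
$$D[s]=D_0(\gamma(s))+\varepsilon\widetilde\Phi(s),\qquad\|\widetilde\Phi(s)-\Phi(s)\|<\delta^2\quad(s\in K),$$
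where $\widetilde\Phi$ is continuous. Write $x(k)=(t,\gamma(s),\widetilde\Phi(s))$. Up to errors of norm at most $\delta^2$,
$$\begin{aligned}x(k_\nu^-(\xi))&=x_\nu+\sum_{i=1}^q\xi_iv_{\nu,i},\\ x(k_\nu^+(\zeta))&=x_\nu+\zeta_1v_{\nu,1}+\sum_{i=2}^q\zeta_iv_{\nu,q-1+i}.\end{aligned} \tag{5.6}$$
We show that this configuration works when $\delta$ is below a threshold that does not depend on the design.

*Step 3: equal data.* Let a design of order $M$ and size $N\le2q-1$ be given. By homogeneity and Lemma 3.2, for $s(k)\in K$ each reading $\varrho_j(k)$ is a constant multiple of $F_{a_j,\varepsilon}(x(k))$, whenever $x(k)\in X_{4R}$. Let $r,\nu,L_0,\Theta$ be given by Lemma 5.2 for these functions.

For $w\in[-\delta,\delta]^r$ define $\xi,\zeta\in[-\delta,\delta]^q$ as follows. Put $\xi_i=w_i$ for $i\le\min(r,q)$, and let the other entries of $\xi$ vanish. Put $\zeta_i=-w_{q-1+i}$ for $2\le i\le r-q+1$. The remaining $\min(q,2q-r)$ entries of $\zeta$ are called free. Fix them arbitrarily in $[-\delta^2,\delta^2]$.

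By (5.6), the points $x=x(k_\nu^-(\xi))$ and $x'=x(k_\nu^+(\zeta))$ lie within distance $O(\delta)$ of $x_\nu$, and
$$x-x'=\sum_{i=1}^rw_iv_{\nu,i}+O(\delta^2).$$
For small $\delta$, Lemma 5.2(i) and (ii) give
$$|\Theta(x,x')-w|\le C_2\delta^2 .$$
Here $C_2$ and the required smallness of $\delta$ depend only on $q$, $C_1$, $\delta_1$ and the vectors $v_{\nu,i}$. All of these were fixed before the configuration was chosen. We may therefore require in Step 2 that $C_2\delta\le1$.

Then $w\mapsto w-\Theta(x,x')$ maps $[-\delta,\delta]^r$ continuously into itself. At a fixed point, which exists by Brouwer's theorem, $\Theta(x,x')=0$. Lemma 5.2(iii) yields
$$\boldsymbol\varrho(k_\nu^-(\xi))=\boldsymbol\varrho(k_\nu^+(\zeta)).$$

Such a pair exists for every choice of the free entries, and these entries are locally Lipschitz functions of the point $k_\nu^+(\zeta)$. Hence a subset of (5.5) has a Lipschitz image that is a cube of dimension $\min(q,2q-r)\ge\min(q,2q-N)$. This proves the dimension bound. If $N\le q$, all entries of $\zeta$ are free, so (5.5) contains an open set. □

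**Remark 5.1.** The sets $U^\pm$ may be small and far apart. Any reconstruction method gives the same output for two parameters with equal data. On the sample of Theorem 5.1 and for the designs considered there, its worst error over $U^+\cup U^-$ is therefore at least $\frac12\operatorname{dist}(U^+,U^-)$, even without noise. This applies to Tikhonov regularization with a fixed initial guess as well.

## 6. Optimality of the bound

Consider any polygonal partition of $\Omega$. After renumbering, $\Omega_1$ contains an open half-disc whose flat side lies on $\partial\Omega$. Let $\Sigma$ be an open interval compactly contained in this side, and put
$$\mathcal E=\{e=(e_1,e_2,e_3,e_4)\in\Sigma^4\mid e_1<e_2<e_3<e_4\}.$$
To $e\in\mathcal E$ we assign the experiment with $\Gamma_1=(e_1,e_2)$, $\Gamma_2=(e_3,e_4)$ and $p=(1,0)$. Its flux through $\Gamma_1$ equals the energy $\int_\Omega k|\nabla u|^2$ and is denoted by $c(k,e)$.

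We use the following uniqueness result, which goes back to Druskin and to Kohn and Vogelius and is contained in [10, Theorem 1]. On a bounded Lipschitz domain, a positive coefficient that is piecewise constant on a finite polygonal subdivision is determined, among such coefficients, by its local Neumann-to-Dirichlet map on any non-empty open part of the boundary.

**Lemma 6.1.** *The function $c$ is real analytic on $\mathbb R^q_+\times\mathcal E$. If $c(k,\cdot)=c(k',\cdot)$, then $k=k'$.*

*Proof.* Fix $e$. Take smooth vector fields $w_1,\dots,w_4$ parallel to $\Sigma$ with small disjoint supports, such that $w_i$ is the unit tangent near $e_i$. For small $\tau\in\mathbb R^4$, the map $x\mapsto x+\sum\tau_iw_i(x)$ preserves $\Omega$ and the partition, and moves $e$ to $e+\tau$. Pulling back gives a problem with fixed segments whose coefficient matrix is an analytic $L^\infty$-valued function of $(k,\tau)$. Its energy is therefore analytic.

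By reflection in the flat side, the Neumann function on $\overline\Sigma\times\overline\Sigma$ has the form
$$\frac1{\pi k_1}\log\frac1{|x-y|}+H_k(x,y),$$
with $H_k$ continuous and symmetric. By Thomson's principle, $1/c(k,e)$ is the least energy of $\mu_1-\mu_2$ for this kernel, where $\mu_i$ is a probability measure on $\overline\Gamma_i$. Positive measures suffice because the flux has a fixed sign on each segment, by the maximum principle.

Take segments of length $\rho$ centred at $x\ne y$. The least logarithmic energy of a probability measure on such a segment is $\log(4/\rho)$. Hence, as $\rho\to0$,
$$\frac1{c(k,e)}=\frac2{\pi k_1}\log\frac{4|x-y|}\rho+H_k(x,x)+H_k(y,y)-2H_k(x,y)+o(1).$$
So $c(k,\cdot)$ determines $k_1$, and it determines $H_k(x,y)$ up to a sum of a function of $x$ and a function of $y$. Such a sum does not contribute to the energy of boundary fluxes with zero mean. The local Neumann-to-Dirichlet map on $\Sigma$ is thus determined, and with it $k$. □

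The proof of the next theorem is the dimension count of [16, 1]. Homogeneity saves one reading.

**Theorem 6.1.** *Let a polygonal partition into $q$ materials and $N\ge1$ be given. For almost every $(e^1,\dots,e^N)\in\mathcal E^N$, the set*
$$\{k\in\mathbb R^q_+\mid\exists k'\in\mathbb R^q_+\setminus\{k\}:\ c(k,e^j)=c(k',e^j),\ j=1,\dots,N\} \tag{6.1}$$
*has Hausdorff dimension at most $2q-N$ if $N<2q$, and is empty if $N\ge2q$.*

*Proof.* The pairs $(k,k')$ with $k\ne k'$ and $k_1=1$ form a manifold $\mathcal P$ of dimension $2q-1$. Put $f(k,k',e)=c(k,e)-c(k',e)$. For each pair, $f$ is analytic in $e$ and not identically zero on the connected set $\mathcal E$. Hence the zeros of $f$ are covered by the countably many sets
$$S_\beta=\{\partial_e^\beta f=0,\ \nabla_e\partial_e^\beta f\ne0\},\qquad\beta\in\mathbb N_0^4 .$$
For fixed $\beta_1,\dots,\beta_N$, the conditions $(k,k',e^j)\in S_{\beta_j}$ define a submanifold of codimension $N$ in $\mathcal P\times\mathcal E^N$.

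By Sard's theorem, almost every point of $\mathcal E^N$ is a regular value of the projections of all these submanifolds. The fibres over such a point are empty if $N\ge2q$. Otherwise they are empty or are manifolds of dimension $2q-1-N$. By homogeneity, (6.1) is covered by the positive multiples of the vectors $k$ occurring in these fibres. □

Thus the dimension in Theorem 5.1 cannot be increased. We also obtain the exact number of readings needed in the worst case.

**Theorem 6.2.** *Fix $\Omega$, $\mathcal U_{ad}$ and $M\ge2$. Let $N^*(q)$ be the least $N$ such that every polygonal partition into $q$ materials admits an identifying design of size $N$ and order $M$. Then*
$$N^*(1)=1,\qquad N^*(2)=2,\qquad N^*(q)=2q\quad\text{for }q\ge3 .$$
*Moreover, for $q\ge3$ there is one sample with $q-1$ polygonal inclusions for which the following holds without any bound on the numbers of segments. If the fluxes of $L$ experiments with $m_1,\dots,m_L$ segments determine every $k\in\mathcal U_{ad}$, then*
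$$\sum_{\ell=1}^L(m_\ell-1)\ge2q. \tag{6.2}$$

*Proof.* For $q\le2$ see Appendix A. Let $q\ge3$. Theorem 6.1 gives $N^*(q)\le2q$. The interior of $\mathcal U_{ad}$ contains points $k^\pm$ and neighbourhoods $U^\pm$ as in Theorem 5.1, so $N^*(q)\ge2q$.

For the last assertion take the sample of Theorem 5.1 with $M=2q$. The fluxes of each experiment sum to zero, so the data are equivalent to $N=\sum_\ell(m_\ell-1)$ readings. If $N\le2q-1$, then every $m_\ell\le2q$, and Theorem 5.1 applies. □

**Example 1.** Let $\Omega$ be the unit square, $q=3$, $k^+=(100,9000,2)$ and $k^-=(100,2,9000)$. Let $U^\pm$ consist of the vectors whose entries differ from those of $k^\pm$ by less than one per cent. There is a sample with two inclusions such that any five two-segment experiments give identical fluxes for some $k\in U^+$ and $k'\in U^-$. These data do not even reveal which inclusion is the permeable one. Six suitable two-segment experiments determine all three permeabilities of the same sample.

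**Example 2.** For nine materials and two-segment experiments, the count in [11] gives the necessary number nine. By Theorem 6.2, eighteen well-placed experiments suffice for each polygonal partition, and for some partitions no seventeen do.

## 7. Conclusions

For planar samples with $q\ge3$ materials and known polygonal interfaces, the number of constant-pressure flux readings needed for global uniqueness is $2q$ in the worst case. On the samples constructed here, no design of the prescribed order needs fewer readings than a generic two-segment one. A uniqueness theorem for $(\mathbb P)$ with fewer such readings must therefore restrict the geometry. It is not enough to assume that each material is connected and that the inclusions are disjoint polygons.

The construction gives no estimate of the number of vertices of the inclusions, and the upper bound gives no stability estimate. The lower bound does not cover pressures that vary along a segment, or experiments selected in response to earlier data.

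## References

[1] G.S. Alberti, D. Poletti, S. Sanna, M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324.

[2] G.S. Alberti, M. Santacesaria, Calderón's inverse problem with a finite number of measurements, Forum of Mathematics, Sigma 7 (2019) e35.

[3] G. Allaire, Shape Optimization by the Homogenization Method, Springer, New York, 2002.

[4] L. Chesnel, N. Hyvönen, S. Staboulis, Construction of invisible conductivity perturbations for the point electrode model in electrical impedance tomography, SIAM Journal on Applied Mathematics 75 (2015) 2093–2109.

[5] D. Faraco, Y. Kurylev, A. Ruiz, G-convergence, Dirichlet to Neumann maps and invisibility, Journal of Functional Analysis 267 (2014) 2478–2506.

[6] J.-P. Françoise, Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, Journal of Functional Analysis 146 (1997) 185–205.

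[7] H. Garde, Uniqueness, Lipschitz stability, and reconstruction in the piecewise constant anisotropic Calderón problem, arXiv:2612.43701.

[8] Global uniqueness and nonuniqueness of square-modal radial Calderón problem in the plane, preprint, arXiv:2612.38199.

[9] B. Harrach, Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes, Inverse Problems 35 (2019) 024005.

[10] B. Harrach, Identifying piecewise polynomial conductivities with a single boundary measurement, arXiv:2612.09272.

[11] J. Haslinger, R. Blaheta, R.A.E. Mäkinen, Parameter identification for heterogeneous materials by optimal control approach with flux cost functionals, Mathematics and Computers in Simulation 189 (2021) 55–68.

[12] V.V. Jikov, S.M. Kozlov, O.A. Oleinik, Homogenization of Differential Operators and Integral Functionals, Springer, Berlin, 1994.

[13] G.W. Milton, The Theory of Composites, Cambridge University Press, Cambridge, 2002.

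[14] N.I. Muskhelishvili, Singular Integral Equations, Noordhoff, Groningen, 1953.

[15] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[16] E.D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, Journal of Nonlinear Science 12 (2002) 553–583.

## Appendix A. One and two materials

Since $N^*(q)\ge q$, it suffices to exhibit $q$ identifying two-segment experiments. For $q=1$, any flux $c(k,e)$ is a known positive multiple of $k_1$.

Let $q=2$, with $\Sigma$ and $\mathcal E$ as in Section 6. On $\mathcal U_{ad}$ the variable $s=\log(k_2/k_1)$ ranges over a compact interval $I$. For $k=(1,\exp s)$, differentiation of the energy gives
$$E(s,e):=\frac{\partial}{\partial s}\log c(k,e)=\frac{k_2}{c(k,e)}\int_{\Omega_2}|\nabla u|^2dx .$$
This number is positive. Otherwise $u$ would be constant on an open set, and harmonic continuation together with the transmission conditions on the edges would make it constant in $\Omega$. Fix any $e^1\in\mathcal E$. By continuity, $\min_IE(\cdot,e^1)>0$.

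Now keep the outer end points of the two segments fixed, and let the gap between them shrink to a point strictly between these end points. A function with a jump does not belong to $H^{1/2}$, so $c(k,e)\to\infty$ uniformly for $s\in I$.

Let $\zeta$ be a smooth cut-off function that vanishes near $\overline\Sigma$ and equals $1$ on $\Omega_2$. Testing (2.1) with $\zeta^2u$ and using $0\le u\le1$, we get
$$\int_{\Omega_2}k|\nabla u|^2dx\le4\int_\Omega k|\nabla\zeta|^2dx .$$
Hence $E(s,e)\to0$ uniformly on $I$, and we can choose $e^2\in\mathcal E$ with $E(s,e^2)<E(s,e^1)$ on $I$.

The quotient $c(k,e^1)/c(k,e^2)$ depends only on $s$ and is strictly increasing on $I$. It determines $k_2/k_1$, and either flux then determines $k_1$. Thus $N^*(2)=2$.
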